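# Empirical Characteristic Value Function and Its Uniform Consistency over All Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The Characteristic Value Function (CVF) of a policy is the characteristic function of its discounted return. This paper asks whether the CVF can be learned from sampled transitions uniformly over the whole frequency axis. When the return has no atoms, Monte Carlo estimates, categorical and quantile approximations, and all iterates of tabular sample-based Characteristic Value Iteration have uniform error at least one. We show that the fixed point of the empirical Bellman operator is nevertheless uniformly consistent. This holds for every finite irreducible chain, every discount factor $\gamma\in(0,1)$, and all rewards with a logarithmic moment. The rate depends on the arithmetic of $\gamma$. For rational $\gamma$ and rewards with some positive moment, it is $n^{-1/2}$, with a Gaussian limit, unless $1/\gamma$ is an integer. If $1/\gamma$ is an integer, no estimator achieves any rate, even with one state and bounded rewards. An arbitrarily small relative perturbation of the weights $\gamma^k$ can make consistent estimation impossible.

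## 1 Introduction

Distributional reinforcement learning estimates the law of the return, often with a finitely supported approximation [Bellemare et al., 2017, Dabney et al., 2018]. Farahmand [2019] proposed to estimate its characteristic function, the Characteristic Value Function (CVF), by Characteristic Value Iteration (CVI). His guarantees divide the error at frequency $\omega$ by a power of $|\omega|$. He also considered the unweighted distance

$$d_{\rm unif}(\tilde V_1,\tilde V_2)=\max_x\sup_{\omega\in\mathbb R}|\tilde V_1(\omega;x)-\tilde V_2(\omega;x)|,$$

and set it aside because the Bellman operator does not contract it.

Later statistical guarantees either suppress high frequencies or assume smoothness. Cai et al. [2026] analyze CVF estimation in weighted $L_2$ distances whose weights are integrable at infinity. Rowland et al. [2024] work with Cramér and Wasserstein distances. Zhang et al. [2025] also obtain total variation bounds, which control $d_{\rm unif}$, but under density assumptions on the rewards. Plug-in estimation of discounted sums was studied earlier, in other distances, by Aebi et al. [1994] and Grübel and Pitts [2000].

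The theory of the Empirical Characteristic Function (ECF), which inspired the CVF, suggests that $d_{\rm unif}$ is too much to ask for. The ECF of $n$ observations is uniformly consistent on $[-T_n,T_n]$ when $\log T_n=o(n)$, and this range cannot be enlarged in general [Feuerverger and Mureika, 1977, Csörgő and Totik, 1983]. We ask the corresponding question in reinforcement learning. On how long an interval is the fixed point of the empirical Bellman operator uniformly consistent?

The answer is the entire real line. For finite irreducible chains this holds for every discount factor, and the rewards may be discrete, continuous or singular (Section 4). The error is of order $n^{-1/2}$ for rational discount factors such as $0.9$ and $0.99$, and for all discount factors outside a set of Hausdorff dimension zero. For $\gamma=1/2,1/3,\dots$, every estimator can be arbitrarily slow (Section 5). These results use the exact geometric form of the return. They fail for slightly perturbed discount weights, and for the characteristic function of a single reward (Section 6).

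The main idea is that a Bellman equation passes smallness from the frequency $\gamma\omega$ to the frequency $\omega$, and the estimate satisfies such an equation exactly. It therefore suffices to control the frequencies that have not yet been damped. These can form an unbounded set. We show, however, that each of them essentially observes only a bounded number of time steps of the trajectory (Sections 3 and 4).

The arithmetic input is a theorem of Pisot [1938]. Salem used it to decide which Bernoulli convolutions have Fourier transforms vanishing at infinity, complementing Erdős [1939]; see Salem [1963]. Our consistency theorem also covers the cases in which the transform does not vanish.

## 2 Empirical characteristic value function

Fix a finite state space $\mathcal X$, a policy $\pi$, and $0<\gamma<1$. At state $x$, the reward and the next state $(R,X')$ are drawn from a distribution $\mu_x$ on $\mathbb R\times\mathcal X$. They may be dependent. We assume throughout that

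$$\mathbb E_x\log^+|R|<\infty\qquad(x\in\mathcal X),$$

so the return $G=\sum_{t\ge0}\gamma^tR_t$ converges absolutely almost surely. With $j=\sqrt{-1}$, the CVF is $\tilde V^\pi(\omega;x)=\mathbb E_xe^{j\omega G}$. We regard $\tilde V^\pi(\omega)$ as a vector indexed by states. It is a fixed point of

$$(\tilde T^\pi\tilde V)(\omega)=M(\omega)\tilde V(\gamma\omega),\qquad M(\omega)_{xy}=\mathbb E_x\big[e^{j\omega R}\,\mathbb I\{X'=y\}\big].$$

The transition matrix is $P=M(0)$.

For each state $x$, we observe the first $n$ terms of an independent i.i.d. sequence $(R_{x,i},X'_{x,i})$ with law $\mu_x$. The tabular solution of the regression step of Farahmand [2019] is the empirical Bellman operator

$$(\hat T\tilde V)(\omega;x)=\frac1n\sum_{i=1}^ne^{j\omega R_{x,i}}\tilde V(\gamma\omega;X'_{x,i}).$$

This is the Bellman operator of the process in which each $\mu_x$ is replaced by its empirical distribution. We mark the quantities of that process by hats, as in $\hat M,\hat P,\hat{\mathbb E}$. Its CVF, denoted by $\hat V_n$, is the *empirical CVF*. It satisfies $\hat V_n=\hat T\hat V_n$ and is the pointwise limit of the CVI iterates $\hat T^k\mathbf 1$.

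We write $\|\cdot\|$ for the maximum norm of a vector and the maximum absolute row sum of a matrix. Two elementary facts will be used repeatedly:

$$\|M(\omega)\|,\ \|\hat M(\omega)\|\le1,\qquad \sup_{|\omega|\le T}\|\hat M(\omega)-M(\omega)\|\to0\ \text{ a.s. for all }T<\infty.\tag{1}$$

The second follows from the almost sure weak convergence of empirical distributions.

*Remark 1.* By Bochner's theorem, the maximum mean discrepancy of a continuous translation-invariant kernel with $k(0)=1$ is an $L_2(w)$ distance between characteristic functions, where $w$ is a probability measure [Sriperumbudur et al., 2010]. A bound in $d_{\rm unif}$ therefore holds for all such kernels at once, and for all normalized frequency weights in the CVI loss. These may even be chosen after seeing the data.

*Remark 2.* Suppose that the return from $x$ has no atoms, and let $c$ be the characteristic function of a finitely supported distribution. By almost periodicity, $|c|>1-\varepsilon$ on a set of positive lower density. By Wiener's lemma, $|\tilde V^\pi(\cdot;x)|^2$ has mean zero over the line. Their uniform distance is thus at least one. This applies to Monte Carlo, categorical and quantile estimates, and to every iterate $\hat T^k\mathbf 1$.

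## 3 Bellman operator at high frequencies

In this section $P$ is irreducible. Choose $\ell\ge1$ such that $P^\ell$ is block diagonal with strictly positive blocks, and fix one block $\mathcal C$. Let $Q$ be the restriction of $P^\ell$ to $\mathcal C$, let $\kappa>0$ be its smallest entry, and put $\beta=\gamma^\ell$.

Let $H(\omega)$ be the restriction of $M(\omega)M(\gamma\omega)\cdots M(\gamma^{\ell-1}\omega)$ to $\mathcal C$. Then

$$H(\omega)_{xy}=Q_{xy}\,\mathbb Ee^{j\omega S_{xy}},$$

where $S_{xy}$ has the law of $\sum_{i<\ell}\gamma^iR_i$ given $X_0=x$ and $X_\ell=y$. Almost surely the empirical chain uses only transitions of positive probability. So on $\mathcal C$ we have

$$\tilde V^\pi(\omega)=H(\omega)\tilde V^\pi(\beta\omega),\qquad\hat V_n(\omega)=\hat H(\omega)\hat V_n(\beta\omega).\tag{2}$$

For any $\psi:\mathcal C\to\mathbb R$, a trajectory starting in $\mathcal C$ satisfies

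$$G=\psi(X_0)+\sum_{t\ge0}\beta^t\Delta_t,\qquad \Delta_t=\sum_{i<\ell}\gamma^iR_{t\ell+i}+\beta\psi(X_{(t+1)\ell})-\psi(X_{t\ell}).\tag{3}$$

This is potential-based shaping [Ng et al., 1999]. We choose the potential at random. Fix $o\in\mathcal C$. Draw independent variables $s_x$ with the law of $S_{xo}$, for $x\in\mathcal C$, and $s_*$ with the law of $S_{oo}$. Set $\psi(x)=s_x+\beta s_*/(1-\beta)$. With $S_{xy}$ independent of these variables, define

$$Z_{xy}=S_{xy}+\beta\psi(y)-\psi(x)=(S_{xy}+\beta s_y)-(s_x+\beta s_*).$$

Thus $Z_{xy}$ compares the routes $x\to y\to o$ and $x\to o\to o$. Let $Z$ be $Z_{xy}$ for an independent, uniformly chosen pair $(x,y)$. If $Z=0$ almost surely, then (3) shows that the returns from $\mathcal C$ are deterministic.

For $p\in\{1,2\}$, define

$$\mathcal E_p(t)=\sum_{k\ge0}|e^{j\beta^kt}-1|^p,\qquad\mathcal N_p(\omega)=\mathbb E\,\mathcal E_p(\omega Z).$$

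These functions are finite and continuous by dominated convergence. Indeed, $\mathbb E\log^+|Z|<\infty$ and

$$\sum_{k\ge0}\min\{2,\beta^k|t|\}\le C_\beta(1+\log^+|t|).\tag{4}$$

### 3.1 Damping of a frequency

The quantity $\mathcal N_2(\omega)$ controls how strongly the frequency $\omega$ is damped.

**Lemma 1.** *Let $c=\kappa^6/108$. For every $\omega$ and $K\ge1$,*

$$\|H(\omega)H(\beta\omega)\cdots H(\beta^{K-1}\omega)\|\le2\exp\Big(-c\sum_{k<K}\mathbb E|e^{j\beta^k\omega Z}-1|^2\Big).$$

*In particular, $|\tilde V^\pi(\omega;x)|\le2e^{-c\mathcal N_2(\omega)}$ for $x\in\mathcal C$.*

*Proof.* Fix a frequency $u$, and write $[Y]=(\mathbb E|e^{juY}-1|^2)^{1/2}$. For arbitrary random variables, $[Y\pm Y']\le[Y]+[Y']$.

Define $Z^\circ_{xy}$ like $Z_{xy}$, but with $s_y$ replaced by an independent copy $s'_y$. For $x\ne y$, the two variables have the same law. For $x=y$, we have $Z_{xx}=Z^\circ_{xx}+\beta(s_x-s'_x)$. The last term is a difference of two variables distributed as $Z^\circ_{xx}$, which share their other three summands. In all cases, $[Z_{xy}]\le3[Z^\circ_{xy}]$.

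Let $Y,Y'$ be independent discounted sums of $2\ell$ rewards, conditioned to start at $x$ and end at $o$. With probability at least $\kappa^4$, their respective intermediate states are $y$ and $o$. Hence

$$1-|\mathbb Ee^{juY}|\ge\tfrac12\big(1-|\mathbb Ee^{juY}|^2\big)=\tfrac14[Y-Y']^2\ge\frac{\kappa^4}{36}[Z_{xy}]^2.$$

Since $(Q^2)_{xo}\ge\kappa$, row $x$ of $H(u)H(\beta u)$ has absolute sum at most $1-\kappa^5[Z_{xy}]^2/36$. Every row of $Q$ gives weight at least $\kappa$ to $x$. Choosing $(x,y)$ to maximize $[Z_{xy}]$, we obtain

$$\|H(u/\beta)H(u)H(\beta u)\|\le1-\frac{\kappa^6}{36}[Z]^2\le e^{-3c[Z]^2}.$$

Apply this with $u=\beta^k\omega$ for $1\le k\le K-2$. Triples whose centers are congruent modulo three are disjoint, and one residue class carries at least a third of the sum. All other factors have norm at most one. The omitted end terms sum to at most $8$, and $e^{8c}<2$. This proves the first bound. The second follows from (2) as $K\to\infty$. ∎

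### 3.2 Structure of the undamped frequencies

A small error in the model can produce a phase error at every time step. These errors may add coherently, so their total is governed by $\mathcal N_1$, whereas damping is governed by $\mathcal N_2$. Passing from a sum of squares to a sum of absolute values is the step that needs arithmetic.

A *Pisot number* is a real algebraic integer greater than one whose other conjugates have modulus less than one. Integers greater than one are included. Pisot's theorem states that if $\theta>1$, $\lambda\ne0$ and $\sum_{k\ge0}\operatorname{dist}(\lambda\theta^k,\mathbb Z)^2<\infty$, then $\theta$ is a Pisot number [Pisot, 1938; Salem, 1963, Chapter I]. The first assertion below is Salem's.

**Lemma 2.** *If $1/\beta$ is not a Pisot number, then $\mathcal E_2(t)\to\infty$ as $|t|\to\infty$. If it is a Pisot number, then $\mathcal E_1\le C(1+\mathcal E_2)$ for a constant $C$. In either case, if $\mathbb P(Z\ne0)>0$, then $\mathcal N_1$ is bounded on every set $\{\mathcal N_2\le K\}$.*

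*Proof.* We use the comparison

$$4\operatorname{dist}(u,\mathbb Z)\le|e^{2\pi ju}-1|\le2\pi\operatorname{dist}(u,\mathbb Z).\tag{5}$$

Suppose that $1/\beta$ is not Pisot. By Pisot's theorem, the continuous functions $\lambda\mapsto\mathcal E_2(\beta^{-m}\lambda)$ increase to infinity at each point of $[1,1/\beta]$. By compactness they do so uniformly, which proves the first assertion. Fatou's lemma gives $\mathcal N_2(\omega)\to\infty$. So $\{\mathcal N_2\le K\}$ is bounded, and the continuous function $\mathcal N_1$ is bounded on it.

Now let $1/\beta$ be Pisot, with minimal polynomial $f(z)=\sum_{i=0}^df_iz^i$. For $k\ge0$, let $\epsilon_k$ be $\beta^kt/(2\pi)$ minus a nearest integer. Put $\epsilon_k=0$ for $k<0$. Then $\epsilon\in\ell_1(\mathbb Z)$.

Consider the convolution $b=f*\epsilon$. It vanishes for $k<0$. For $k\ge d$, the relation $f(1/\beta)=0$ makes $b_k$ an integer, so $|b_k|\le b_k^2$. Therefore

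$$\|b\|_1\le d\|f\|_1+\|b\|_2^2\le d\|f\|_1+\|f\|_1^2\|\epsilon\|_2^2.$$

Since $f$ has no zero on the unit circle, $1/f$ has an absolutely summable Laurent expansion there. Thus $\|\epsilon\|_1\le C\|b\|_1$. Now use (5), and take expectations for the last assertion. ∎

The next lemma splits every undamped frequency into boundedly many standard pieces. Sidorov and Solomyak [2003] used a related splitting to study the limit points of the Fourier coefficients of Pisot Bernoulli convolutions.

**Lemma 3.** *Assume $\mathbb P(Z\ne0)>0$, and let $K<\infty$. There are an integer $B$ and a finite set $F\subset\mathbb R$ satisfying*

$$\sum_{k\in\mathbb Z}\mathbb E|e^{j\beta^k\lambda Z}-1|<\infty\qquad(\lambda\in F),\tag{6}$$

*such that every $\omega$ with $\mathcal N_2(\omega)\le K$ can be written as*

$$\omega=\rho+\sum_{i=1}^r\beta^{-m_i}\lambda_i,\qquad|\rho|\le B,\quad0\le r\le B,\quad\lambda_i\in F,\quad m_i\in\mathbb N_0.$$

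*Proof.* By Lemma 2, it suffices to treat a set $\{\mathcal N_1\le K'\}$. The function $\nu(u)=\mathbb E|e^{juZ}-1|$ is even and subadditive. Let $I=\{1\le|\lambda|\le1/\beta\}$ and $c_0=\min_I\mathcal N_1$. We have $c_0>0$, since $\mathcal E_1(t)>0$ for $t\ne0$.

For each $\lambda\in I$, choose an integer $m_\lambda\ge0$ and a neighborhood $U_\lambda$ as follows.

- If the series (6) diverges at $\lambda$, require $\mathcal N_1(\beta^{-m_\lambda}\lambda')>K'$ for all $\lambda'\in U_\lambda$.
- If it converges, require $\sum_{k>m_\lambda}\nu(\beta^{-k}\lambda)\le c_0/4$, and $\mathcal N_1(\beta^{-m_\lambda}(\lambda'-\lambda))\le c_0/4$ for all $\lambda'\in U_\lambda$.

Take a finite subcover of $I$. Let $F$ consist of its centers of the second kind, and let $m^*$ be the largest $m_\lambda$ in the subcover.

Suppose that $\mathcal N_1(\omega)\le K'$ and $|\omega|\ge\beta^{-m^*}$. Write $\omega=\beta^{-m}\lambda'$ with $\lambda'\in I$ and $m\ge m^*$, and take a member $U_\lambda$ of the subcover containing $\lambda'$. Since $\mathcal N_1(\beta^{-m}\lambda')$ is nondecreasing in $m$, we must have $\lambda\in F$. Subadditivity gives

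$$\begin{aligned}\mathcal N_1(\omega-\beta^{-m}\lambda)&\le\frac{c_0}4+\sum_{m_\lambda<k\le m}\big(\nu(\beta^{-k}\lambda)+\nu(\beta^{-k}\lambda')\big)\\&\le\frac{c_0}2+\mathcal N_1(\omega)-\mathcal N_1(\beta^{-m_\lambda}\lambda')\le\mathcal N_1(\omega)-\frac{c_0}2.\end{aligned}$$

After at most $2K'/c_0$ such subtractions, the remainder has modulus less than $\beta^{-m^*}$. ∎

The piece $\beta^{-m}\lambda$ multiplies the shaped reward $\Delta_t$ by $\beta^{t-m}\lambda$. Condition (6) says that only times $t$ close to $m$ affect the resulting phase appreciably.

## 4 Uniform consistency

We keep the notation of Section 3 for two more lemmas. The first is a law of large numbers for $\ell$ steps of the empirical process, which may use the same observation several times.

**Lemma 4.** *Fix a deterministic $\psi$, and let $g:\mathbb R\to[0,\infty]$ be Borel, even and subadditive. For $x\in\mathcal C$, almost surely,*

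$$\limsup_{n\to\infty}\hat{\mathbb E}_xg(\Delta_0)\le(2\ell+1)\,\mathbb E_xg(\Delta_0).$$

*Proof.* Assume that the right side is finite. There are finitely many state paths $x_0,\dots,x_\ell$, and their empirical probabilities converge. It thus suffices to argue conditionally on one path of positive probability.

Given the path, the rewards are independent in both processes, and $\Delta_0=b+\sum_i\gamma^iR_i$ for a constant $b$. Let $R'_i$ be independent rewards with the true conditional laws. Put

$$A=\mathbb Eg\Big(b+\sum_i\gamma^iR'_i\Big),\qquad g_i(r)=\mathbb Eg\big(\gamma^i(r-R'_i)\big).$$

Subadditivity gives $g(b+\sum_i\gamma^ir_i)\le A+\sum_ig_i(r_i)$. If $R_i$ is an independent copy of $R'_i$, then $\gamma^i(R_i-R'_i)$ is a difference of two variables with the conditional law of $\Delta_0$. Hence $\mathbb Eg_i(R_i)\le2A$. Apply the ordinary strong law to each $g_i$, over the observed transitions from $x_i$ to $x_{i+1}$. ∎

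**Lemma 5.** *Assume $\mathbb P(Z\ne0)>0$. For every $K<\infty$, almost surely,*

$$\max_{x\in\mathcal C}\ \sup_{\omega:\,\mathcal N_2(\omega)\le K}|\hat V_n(\omega;x)-\tilde V^\pi(\omega;x)|\to0.$$

*Proof.* Take $B$ and $F$ from Lemma 3. For an integer $W\ge0$, define the even subadditive function

$$g_W(z)=\sum_{k>W}\min\{2,B\beta^k|z|\}+B\sum_{\lambda\in F}\sum_{|k|>W}|e^{j\beta^k\lambda z}-1|.$$

By (4), (6) and Fubini's theorem, there is a realization of $\psi$ for which $\mathbb E_yg_0(\Delta_0)<\infty$ for all $y\in\mathcal C$. Fix it, and set

$$\eta_W=\sum_{y\in\mathcal C}\mathbb E_yg_W(\Delta_0),\qquad\hat\eta_W=\sum_{y\in\mathcal C}\hat{\mathbb E}_yg_W(\Delta_0).$$

Dominated convergence gives $\eta_W\to0$. Lemma 4 gives $\limsup_n\hat\eta_W\le(2\ell+1)\eta_W$ almost surely, for all $W$.

Decompose $\omega$ as in Lemma 3. By (3),

$$\omega(G-\psi(X_0))=\sum_{t\ge0}\beta^t\rho\Delta_t+\sum_{i=1}^r\sum_{t\ge0}\beta^{t-m_i}\lambda_i\Delta_t.$$

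Keep the terms with $t\le W$ in the first sum, and those with $|t-m_i|\le W$ in the others. The result has the form $\sum_tu_t\Delta_t$. At most $J=(B+1)(2W+1)$ of its coefficients are nonzero, and they are bounded by a number $U$ independent of $\omega$.

We have $|e^{j\sum a_k}-1|\le\sum|e^{ja_k}-1|$. The truncation therefore changes the expected exponential by at most $\eta_W$ in the true process, and at most $\hat\eta_W$ in the empirical one.

The truncated expectation is a matrix product:

$$\mathbb E_xe^{j\sum_tu_t\Delta_t}=\big(D(u_0)D(u_1)\cdots\mathbf 1\big)_x,\qquad D(u)_{xy}=e^{ju(\beta\psi(y)-\psi(x))}H(u)_{xy}.$$

Since $D(0)=Q$, it consists of at most $J$ factors $D(u)$ with $|u|\le U$ and at most $J$ powers of $Q$. The exponents of these powers may be arbitrarily large. However, $Q$ contracts the $\ell_1$ norm of row vectors of sum zero by a factor $1-\kappa$. So for every $k$,

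$$\|\hat Q^k-Q^k\|\le\sum_{i<k}\|(\hat Q-Q)Q^i\|\le\|\hat Q-Q\|/\kappa.$$

Replacing the factors one at a time, we conclude that

$$|\hat V_n(\omega;x)-\tilde V^\pi(\omega;x)|\le\eta_W+\hat\eta_W+J(1+\kappa^{-1})\sup_{|u|\le U}\|\hat H(u)-H(u)\|.$$

The right side does not depend on $\omega$. Let $n\to\infty$, using (1), and then let $W\to\infty$. ∎

We can now prove the consistency theorem. The chain need no longer be irreducible.

**Theorem 6.** *Let $0<\gamma<1$ be arbitrary. Assume that the reward distribution at each transient state, if there is any, is discrete. Then*

$$d_{\rm unif}(\hat V_n,\tilde V^\pi)\to0\qquad\text{almost surely.}$$

*Proof.* First let $P$ be irreducible.

Suppose that some state has a deterministic return. Given the next state, the reward and the discounted future return are independent and have a constant sum, so both are constant. By irreducibility every state $x$ has a deterministic return $v(x)$, and $R=v(x)-\gamma v(X')$ almost surely. The observations satisfy the same identity, so $\hat V_n=\tilde V^\pi$.

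Otherwise $\mathbb P(Z\ne0)>0$ for every block $\mathcal C$. Fix a block and an integer $K\geq 1$. Let $\delta_n$ be the supremum error on $\mathcal C$ over $\{\mathcal N_2\le K+4\}$. By Lemma 5, $\delta_n\to0$ almost surely.

Consider $\omega$ outside this set. The sequence $\mathcal N_2(\beta^k\omega)$ decreases to zero in steps of at most four. Some $\omega'=\beta^k\omega$ therefore satisfies $K<\mathcal N_2(\omega')\le K+4$. With norms taken over $\mathcal C$, (2) and Lemma 1 give

$$\|\tilde V^\pi(\omega)\|\le\|\tilde V^\pi(\omega')\|\le2e^{-cK},\qquad\|\hat V_n(\omega)\|\le\|\hat V_n(\omega')\|\le2e^{-cK}+\delta_n.$$

The error over the whole line is thus at most $4e^{-cK}+\delta_n$. Letting $n\to\infty$ and then $K\to\infty$ proves the irreducible case.

For general $P$, let $e_n(x)=\sup_\omega|\hat V_n(\omega;x)-\tilde V^\pi(\omega;x)|$ and $e=\limsup_ne_n$. The irreducible case shows that $e=0$ on every recurrent class. At a transient state, the two Bellman equations give

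$$e_n(x)\le\|\hat\mu_x-\mu_x\|_1+(Pe_n)(x).$$

The first term tends to zero almost surely because $\mu_x$ is discrete. Hence $e\le Pe$, and so $e\le P^ke\to0$. ∎

By Remark 2, the consistent estimate $\hat V_n$ is typically the pointwise limit of iterates that all have error at least one.

The theorem does not follow from convergence in total variation. With one state, Bernoulli rewards and $\gamma<1/2$, the return determines every reward. Different success probabilities then give mutually singular return distributions.

## 5 Error propagation and convergence rate

To obtain a rate, we need a quantitative version of the first assertion of Lemma 2.

**Definition 1.** *The discount factor $\gamma$ is non-resonant if, for every $\ell\ge1$, the function $\mathcal E_2$ with $\beta=\gamma^\ell$ satisfies $\mathcal E_2(t)/\log\log t\to\infty$ as $t\to\infty$.*

**Proposition 7.** *Every rational $\gamma\in(0,1)$ with $1/\gamma\notin\mathbb N$ is non-resonant. So is every $\gamma$ outside a set of Hausdorff dimension zero.*

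The proof is in Appendix A. Until Section 5.1, we make the following assumption.

**Assumption A.** *The discount factor is non-resonant, no state has a deterministic return, and $\max_x\mathbb E_x|R|^{2\alpha}<\infty$ for some $\alpha\in(0,1]$.*

Transient states are allowed, and their rewards need not be discrete. Constants may depend on $\gamma$, $\alpha$ and the distributions $\mu_x$.

An error at frequency $\omega$ reaches the frequency $\gamma^{-k}\omega$ through the matrix

$$\Pi_k(\omega)=M(\gamma^{-k}\omega)\cdots M(\gamma^{-1}\omega),\qquad\Pi_0=\mathbf I.$$

That is, $((\tilde T^\pi)^kf)(\gamma^{-k}\omega)=\Pi_k(\omega)f(\omega)$.

**Lemma 8.** *For every compact $I\subset\mathbb R\setminus\{0\}$,*

$$\sup_I\|\Pi_k\|=O(k^{-2}),\qquad\sup_{k\ge0}\sup_I\|\hat\Pi_k-\Pi_k\|\to0\ \text{ a.s.}$$

*Proof.* Consider a recurrent class, and put $K=\lfloor k/\ell\rfloor$. On each block, Lemma 1 bounds the product of the last $\ell K$ factors of $\Pi_k(\omega)$ by

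$$2\exp\Big(-c\,\mathbb E\big[\mathcal E_2(\beta^{-K}\omega Z)-\mathcal E_2(\omega Z)\big]\Big).$$

The expression in square brackets is nonnegative. For some $a>0$, the event $a\le|Z|\le1/a$ has positive probability. On this event, the expression divided by $\log K$ tends to infinity, uniformly in $Z$ and $\omega\in I$. This gives the bound for recurrent rows.

For any other row, split off the last $\lfloor k/2\rfloor$ factors. The product of the remaining factors is dominated entrywise by $P^{\lceil k/2\rceil}$, which puts exponentially small mass on transient states. The first assertion follows.

For each fixed $k$, (1) gives $\hat\Pi_k\to\Pi_k$ uniformly on $I$. For $k\ge k_0$, we have $\|\hat\Pi_k-\Pi_k\|\le\|\hat\Pi_{k_0}\|+\|\Pi_{k_0}\|$. Let $n\to\infty$ and then $k_0\to\infty$. ∎

Define the normalized one-step error, and its size on a band of frequencies, by

$$\xi_n(\omega)=\sqrt n\,(\hat M(\omega)-M(\omega))\tilde V^\pi(\gamma\omega),\qquad\|f\|_{(i)}=\sup_{\gamma^{-i}\le|\omega|\le\gamma^{-i-1}}\|f(\omega)\|\quad(i\in\mathbb Z).$$

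**Lemma 9.** *Uniformly in $n$, we have $\mathbb E\|\xi_n\|_{(i)}\le Ci^{-3/2}$ for $i\ge1$, and $\mathbb E\|\xi_n\|_{(i)}\le C\gamma^{\alpha|i|}$ for $i\le0$. Moreover, $\xi_n$ converges in distribution, in the supremum norm on each compact set, to a continuous centered Gaussian process $\xi$.*

*Proof.* We use two facts about a class of real functions with envelope $\Phi$ and $L_2$ bracketing numbers $N_{[]}(\varepsilon)$. The expected supremum of its empirical process is at most a universal constant times

$$\int_0^{\|\Phi\|_2}\sqrt{1+\log N_{[]}(\varepsilon)}\,d\varepsilon.$$

If this integral is finite, the empirical process has a Gaussian limit [van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.5.6].

Apply these facts to the real and imaginary parts of $(e^{j\omega R}-1)\mathbb I\{X'=y\}$, for $|\omega|\le T$. Since $|e^{j\omega R}-e^{j\omega'R}|\le2|\omega-\omega'|^\alpha|R|^\alpha$, we have $N_{[]}(\varepsilon)\le1+CT\varepsilon^{-1/\alpha}$. Both $2$ and $2T^\alpha|R|^\alpha$ are envelopes. Thus $A_n(\omega)=\sqrt n\,(\hat M(\omega)-M(\omega)-\hat P+P)$ satisfies

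$$\mathbb E\sup_{|\omega|\le T}\|A_n(\omega)\|\le\begin{cases}CT^\alpha,&T\le1,\\C\sqrt{1+\log T},&T\ge1.\end{cases}$$

Adding the finitely many functions $\mathbb I\{X'=y\}$ to the class gives the Gaussian limit of

$$\xi_n(\omega)=A_n(\omega)\tilde V^\pi(\gamma\omega)+\sqrt n\,(\hat P-P)\tilde V^\pi(\gamma\omega).$$

For $i\ge1$, Lemma 8 gives $\|\tilde V^\pi(\gamma\omega)\|\le Ci^{-2}$ on band $i$. Since $\mathbb E\sqrt n\|\hat P-P\|\le C$, the first bound follows.

For $i\le0$, use $(\hat P-P)\mathbf 1=0$ and $\|\tilde V^\pi(\gamma\omega)-\mathbf 1\|\le2|\omega|^\alpha\max_x\mathbb E_x|G|^\alpha$. The last maximum is at most $\max_x\mathbb E_x|R|^\alpha/(1-\gamma^\alpha)$. ∎

Let $C_0$ be the space of continuous functions $\mathbb R\to\mathbb C^{\mathcal X}$ vanishing at infinity, with the supremum norm.

**Theorem 10.** *Under Assumption A, there is a constant $C$ such that, for every $n$,*

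$$\mathbb E\,d_{\rm unif}(\hat V_n,\tilde V^\pi)\le\frac C{\sqrt n}.$$

*Furthermore, $\sqrt n(\hat V_n-\tilde V^\pi)=\sum_{k\ge0}(\tilde T^\pi)^k\xi_n+o_{\mathbb P}(1)$ in the supremum norm. The sum converges in distribution in $C_0$ to the Gaussian process $\sum_{k\ge0}(\tilde T^\pi)^k\xi$.*

*Proof.* The Bellman equations give $\hat V_n-\tilde V^\pi=\xi_n/\sqrt n+\hat T(\hat V_n-\tilde V^\pi)$. After $k$ iterations, the remainder at $\omega$ is at most $\|\hat V_n(\gamma^k\omega)-\tilde V^\pi(\gamma^k\omega)\|$, which tends to zero. Hence

$$\sqrt n(\hat V_n-\tilde V^\pi)=\sum_{k\ge0}\hat T^k\xi_n.$$

For $\omega\ne0$, the points $\gamma^k\omega$ lie in successive bands. Thus, for $T\in\{\hat T,\tilde T^\pi\}$ and any $f$ with $f(0)=0$,

$$\sup_\omega\Big\|\sum_{k\ge0}(T^kf)(\omega)\Big\|\le\sum_{i\in\mathbb Z}\|f\|_{(i)}.\tag{7}$$

The bounds of Lemma 9 are summable, which proves the rate.

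Let $\chi_W$ be a continuous function with values in $[0,1]$, equal to one on the bands $|i|\le W$, and supported in a compact set $I\subset\mathbb R\setminus\{0\}$. By (7) and Lemma 9, replacing $\xi_n$ by $\chi_W\xi_n$ changes either series by an amount whose expected supremum tends to zero as $W\to\infty$, uniformly in $n$. The same holds for $\xi$, which inherits the bounds of Lemma 9 by the portmanteau theorem.

Each sequence $(\gamma^k\omega)_k$ meets $I$ in at most $J=J(I)$ points. Therefore

$$\sup_\omega\Big\|\sum_k\big(\hat T^k-(\tilde T^\pi)^k\big)(\chi_W\xi_n)(\omega)\Big\|\le J\sup_I\|\xi_n\|\ \sup_k\sup_I\|\hat\Pi_k-\Pi_k\|.$$

This tends to zero in probability by Lemmas 8 and 9, which proves the expansion.

Finally, $f\mapsto\sum_k(\tilde T^\pi)^k(\chi_Wf)$ is a bounded linear map on the continuous functions on $I$, and it takes values in $C_0$ by Lemma 8. So the truncated series converges in distribution for each $W$. The uniform truncation bound allows us to let $W\to\infty$ [Billingsley, 1999, Theorem 3.2]. ∎

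The constant must depend on the process. With one state and Bernoulli$(p)$ rewards, all observations are zero with probability at least $1-np$. In that event $\hat V_n\equiv1$, and the error is at least one.

### 5.1 Discount factors with no convergence rate

The rational discount factors omitted from Proposition 7 are exceptional for every estimator. The proof follows the usual scheme for slow-rate theorems [Devroye, 1983].

**Theorem 11.** *Let $1/\gamma$ be a Pisot number, for example an integer. For every sequence $a_n\to0$ and every sequence of estimators $\check V_n$, there is a one-state process with nonconstant rewards in $[-1,1]$ such that*

$$\limsup_{n\to\infty}\mathbb P\big(d_{\rm unif}(\check V_n,\tilde V^\pi)\ge a_n\big)\ge\tfrac14.$$

*Proof.* Let $h(z)=\sum_{k\in\mathbb Z}(1-\cos(2\pi\gamma^kz))$. Powers of a Pisot number approach the integers exponentially fast, so $h$ is finite on the dense set $\mathbb Z[\gamma]$. Each term with $k\le0$ has integral at least $1/2$ over $[0,1]$. By continuity of the finite partial sums, $h$ is unbounded on $\mathbb Z[\gamma]\cap[0,1]$.

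For $i\ge1$, choose increasing integers $n_i$ with $a_{n_i}\le2^{-i-4}$, and points $z_i\in[0,1]$ with $n_i\le h(z_i)<\infty$. Put $p_i=2^{-i-1}/h(z_i)$. For $\sigma\in\{0,1\}^{\mathbb N}$, give mass $\sigma_ip_i/2$ to each of the rewards $\pm z_i$, and the remaining mass to zero. The reward has characteristic function

$$c_\sigma(\omega)=1-\sum_i\sigma_ip_i(1-\cos\omega z_i)\in[0,1].$$

The corresponding CVF $\tilde V_\sigma$ satisfies

$$\lim_{m\to\infty}\tilde V_\sigma(2\pi\gamma^{-m})=\prod_{k\in\mathbb Z}c_\sigma(2\pi\gamma^k)\ge1-\sum_ip_ih(z_i)=\tfrac12.$$

Changing $\sigma_i$ from zero to one multiplies this product by at most $\exp(-2^{-i-1})$. The two CVFs are therefore at uniform distance at least $2^{-i-3}$. The two laws of $n_i$ observations are at total variation distance at most $n_ip_i\le1/2$.

Let $f_i(\sigma)$ be the probability under $\sigma$ that $\check V_{n_i}$ has error at least $2^{-i-4}$. The values of $f_i$ at two sequences differing only in coordinate $i$ sum to at least $1/2$. For fair independent coordinates, this gives $\mathbb Ef_i(\sigma)\ge1/4$. By the reverse Fatou lemma, $\limsup_if_i(\sigma)\ge1/4$ on a set of positive measure. Choose a nonzero $\sigma$ in that set. ∎

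Theorems 10 and 11 classify all rational discount factors. Among them, the rate $n^{-1/2}$ holds for every finite irreducible process with bounded rewards exactly when $1/\gamma$ is not an integer.

## 6 From geometric discounting to other returns

One might suspect that Theorem 6 only reflects the smoothing effect of adding many random rewards. The next result shows that the exact weights matter.

**Proposition 12.** *For every $\gamma\in(0,1)$ and $\delta>0$, there are $p_0>0$ and weights $w_k$ with $\gamma^k\le w_k\le(1+\delta)\gamma^k$ having the following property. If $\phi_p$ is the characteristic function of $\sum_kw_kR_k$, with $R_k$ i.i.d. Bernoulli$(p)$, then*

$$\sup_\omega|\phi_p(\omega)-\phi_{p'}(\omega)|>1\qquad\text{for all distinct }p,p'\in(0,p_0).$$

*Consequently, an estimator that is a function of the observed rewards is uniformly consistent for at most countably many $p\in(0,p_0)$.*

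*Proof.* Choose $K$ with $\gamma^K/(1-\gamma)\le\delta$, and let $\omega_i=2\pi\gamma^{-8^i-K}$ for $i\ge1$. To construct $w_k$, start from $w=\gamma^k$. For each successive $i$ with $8^i>k$, increase $w$ by less than $\gamma^{8^i+K}$ so that $\omega_iw\equiv2\pi4^{-i}\pmod{2\pi}$. The total increase is at most $\delta\gamma^k$. Let $w_k$ be the limit.

For $k<8^i$, the later adjustments leave $\omega_iw_k\equiv2\pi4^{-i}+O(\gamma^{7\cdot8^i})$. Since $\log(1-p+pe^{ju})=jpu+O(u^2)$, we obtain, uniformly in $p$,

$$\prod_{k<8^i}(1-p+pe^{j\omega_iw_k})=e^{2\pi jp2^i}(1+o(1)).$$

The product over $k\ge8^i$ differs from one by at most $p\,\omega_i\sum_{k\ge8^i}w_k\le Cp$, where $C$ does not depend on $i$. We can thus choose $i_0$ and $p_0\le2^{-i_0-1}$ such that $|\phi_p(\omega_i)-e^{2\pi jp2^i}|\le1/5$ for all $i\ge i_0$ and $p<p_0$.

For distinct $p,p'\in(0,p_0)$, some $i\ge i_0$ satisfies $2^i|p-p'|\in[1/4,1/2]$. At $\omega_i$, the two functions differ by at least $\sqrt2-2/5>1$. An estimator based on finite binary samples has countably many possible outputs, and each is within $1/2$ of at most one $\phi_p$. ∎

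The other extreme is a single reward followed by termination. The CVF of the initial state is then the characteristic function of that reward. The following observation, in the spirit of Devroye and Györfi [1990], shows that the hypothesis on transient states in Theorem 6 cannot simply be dropped, even if the estimator is changed.

**Proposition 13.** *For every sequence of estimators of a characteristic function from i.i.d. observations, there is a distribution on $[0,1]$ for which the uniform error is almost surely at least $1/3$ for all $n$.*

*Proof.* Let $R=\sum_{i\ge1}b_i2^{-i^2}$, with independent Bernoulli$(p_i)$ digits. At $\omega_i=\pi2^{i^2}$, its characteristic function is $1-2p_i+o(1)$.

Choose the $p_i$ independently and uniformly from $\{1/3,2/3\}$. Given all digits of $n$ observations, the $p_i$ remain independent, and each value has probability at least $1/(1+2^n)$. Almost surely, the real part of the estimate at $\omega_i$ fails to have the sign of $1-2p_i$ for infinitely many $i$. Its uniform error is then at least $1/3$. Fubini's theorem gives one sequence $(p_i)$ that works for all $n$. ∎

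Thus the characteristic function of a reward may be impossible to estimate uniformly, while that of a discounted sum of independent copies of the same reward can always be estimated.

## 7 Conclusion

The fixed point of the empirical Bellman operator estimates the CVF of a finite irreducible process consistently at all frequencies simultaneously. This requires neither smoothing nor a contraction in the supremum norm. For rational discount factors, the rate is parametric unless $1/\gamma$ is an integer, in which case no rate is possible.

Several questions remain. Our constant depends on the process, and for rational discount factors it is ineffective because Appendix A uses the Subspace Theorem. The rate is not determined here for discount factors that are neither non-resonant nor reciprocals of Pisot numbers. These form a set of Hausdorff dimension zero, on which Theorem 6 still gives consistency. It would also be useful to know which forms of function approximation over states preserve these results.

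## A Non-resonant discount factors

This appendix proves Proposition 7 from known Diophantine results. We include it for completeness and do not count it among our contributions. Logarithmic Fourier decay for rational ratios goes back to Kershner [1936]. The application of the Subspace Theorem to sparse expansions follows the approach of Corvaja and Zannier [2002]. See Sahlsten [2023] for a survey of Fourier decay.

**Typical discount factors.** The Erdős–Kahane theorem states that, outside a set of $\beta\in(0,1)$ of Hausdorff dimension zero,

$$\prod_{k\ge0}\big|\tfrac34+\tfrac14e^{j\beta^kt}\big|=O(t^{-\sigma})\quad\text{for some }\sigma>0.$$

See Erdős [1940] and Kahane [1971], and Shmerkin [2014] for the form with unequal probabilities. Each factor is at least $\exp(-|e^{j\beta^kt}-1|^2/4)$. Hence $\mathcal E_2(t)\ge4\sigma\log t-O(1)$. Taking the union of the exceptional sets for $\beta=\gamma^\ell$, over $\ell\ge1$, proves the second assertion.

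**Rational discount factors.** We use the following consequence of the Subspace Theorem [Evertse, 1984, Theorem 2]. Let $\mathcal S$ be a finite set of places of $\mathbb Q$ containing the infinite place, with the usual absolute values. Let $v_0\in\mathcal S$, $s\ge0$ and $\varepsilon>0$. There is $c>0$ such that any list of at most $s+1$ integers $y_i$, with no vanishing nonempty subsum, satisfies

$$\Big|\sum_iy_i\Big|_{v_0}\ \prod_i\prod_{v\in\mathcal S}|y_i|_v\ \ge\ c\,\max_i|y_i|_{v_0}\,\big(\max_i|y_i|\big)^{-\varepsilon}.\tag{8}$$

Write $\beta=p/q$ in lowest terms. Our hypothesis gives $2\le p<q$. For large $t$, write $t/(2\pi)=\lambda\beta^{-N}$ with $1\le\lambda<1/\beta$, so that $N\asymp\log t$. For $0\le i\le N$, let $\lambda\beta^{-i}=a_i+\epsilon_i$, with $a_i\in\mathbb Z$ and $|\epsilon_i|\le1/2$. The integers

$$b_i=pa_{i+1}-qa_i=q\epsilon_i-p\epsilon_{i+1}$$

satisfy $|b_i|\le q$. If $b_i\ne0$, then $\max\{|\epsilon_i|,|\epsilon_{i+1}|\}\ge1/(2q)$. By (5), $\mathcal E_2(t)$ is at least a constant times the number of nonzero $b_i$ with $i<N$.

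Fix an integer $L$ with $2^{L/2}>2q^2$. We claim that for every $s$ there is $k_0$, independent of $t$, such that each interval $[k,Lk)$ with $k\ge k_0$ and $Lk\le N$ contains more than $s$ indices with $b_i\ne0$. The claim gives at least $s(\log_L(N/k_0)-1)$ such indices in total. Since $s$ is arbitrary, it proves non-resonance.

Suppose that $[k,m)$, with $m=Lk$, contains at most $s$ such indices. Telescoping gives

$$a_kq^{m-k}+\sum_{k\le i<m}b_ip^{i-k}q^{m-1-i}=a_mp^{m-k}.$$

The absolute values of the terms in the sum total at most $q^{m-k}/(1-\beta)$. For large $k$, the first term is larger than this total, so it belongs to no vanishing subsum. Delete the zero terms and a maximal vanishing subsum. The remaining terms satisfy the hypothesis of (8).

Let $\mathcal S$ consist of infinity and the primes dividing $pq$. Let $v_0$ be a prime dividing $p$, and choose $\varepsilon$ with $q^\varepsilon=\sqrt2$. The left side of (8) is at most $2^{-(m-k)}a_kq^s$. Since $|a_k|_{v_0}\ge1/a_k$ and $a_k\le q^{k+1}$, the right side is at least $c\,a_k^{-1}2^{-(m+1)/2}$. It follows that

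$$2^{Lk/2}\le C_s(2q^2)^k.$$

This is impossible for large $k$, which proves the claim. ∎
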